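# Optimal two-level choice designs for sparse specified interactions when the other two-factor interactions are not negligible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-level choice experiments with $n$ factors under the multinomial logit model with equally attractive options. The main effects and some specified two-factor interactions are to be estimated, and the other two-factor interactions are nuisance parameters. Suppose the choice set size $m$ allows all effects of interest to be balanced within one choice set. If each factor occurs in at most $\Delta$ specified interactions, we obtain universally optimal designs with $O_\Delta(n^{2-(4-o(1))/\Delta})$ choice sets, where $o(1)\to0$ as $\Delta\to\infty$. If the specified interactions form a forest, $n^{\rho+o(1)}$ choice sets suffice, where $\rho=1.0889\ldots$. The designs are regular, that is, generated from a Sylvester Hadamard matrix. For fixed $m\not\equiv2\pmod4$, neither the constant 4 nor the exponent $\rho$ can be improved by regular designs.

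**Keywords:** Optimal choice designs; Specified interactions; Clear two-factor interactions; Hadamard matrix; Local lemma.

## 1. Introduction

In a discrete choice experiment a respondent sees $N$ choice sets of $m$ options and picks one option from each. The options are described by $n$ factors, here at two levels. Every choice set adds to the respondent's work, so one wants an optimal design with small $N$. Street and Burgess (2007) give the general theory.

Manna (2015) studies two ways of going beyond main effects. In the *broader main effects model*, all two-factor interactions are present but none is estimated. In the *specified interaction effects model*, selected interactions are estimated and all others are taken to be zero. The selected ones involve a distinguished factor or run between two groups of factors. The basic construction for them adds generators to columns of a Sylvester Hadamard matrix.

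An experimenter who selects some interactions may be unwilling to assume that the rest vanish, which suggests combining the two models. Chai, Das and Singh (2018) did this for one or two factors that interact with all the others, with $m=3,4$. For an arbitrary selection one can start from a fraction of resolution V. That takes on the order of $n^2$ choice sets, as many as if every interaction were of interest. We ask the following.

> Suppose each factor has only a few specified partners, but different factors have different partners. How many of these $n^2$ choice sets can be saved?

For the Sylvester construction, this is a question about *clear* two-factor interactions in the sense of Wu and Chen (1992). The literature on them has bounds for particular patterns (Ke, Tang and Wu, 2005) and search algorithms (Grömping, 2012). Tang and Zhou (2009) treat specified interactions in orthogonal arrays, and Godolphin (2019) treats them in blocked factorials. We know of no earlier subquadratic bound that covers all selections of bounded degree.

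For every choice set size at which the effects of interest can be balanced, we prove the following.

- If the specified interactions form a forest, $n^{\rho+o(1)}$ choice sets suffice, where $\rho=1/(\log_23-2/3)$.
- If each factor has at most $\Delta$ specified partners, $O_\Delta(n^{2-(4-\varepsilon)/\Delta})$ choice sets suffice, for any $\varepsilon>0$ and $\Delta\ge\Delta_0(\varepsilon)$.

These designs are optimal among all designs. We also prove matching worst-case lower bounds, which apply only to designs of the Sylvester type with $m$ fixed. Among such designs, disjoint pairs of factors need $\Omega(n^\rho)$ choice sets, and a random selection of degree at most $\Delta$ between two groups needs $\Omega(n^{2-4/(\Delta+2)})$.

Section 2 gives the information matrix and reduces the problem to labelling a graph. Section 3 treats forests. Section 4 treats bounded degree and contains the main construction. Section 5 discusses the results.

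## 2. Notation and information matrix

An option is a vector $x\in\mathbb F_2^n$, and a choice set consists of $m\ge2$ distinct options. A design is a list $P_1,\dots,P_N$ of choice sets, with repeats allowed. We identify a factorial effect with a set $S$ of factors. Its contrast is
$$\chi_S(x)=(-1)^{\sum_{v\in S}x_v}.$$

The specified interactions are the edges of a graph $G$ on the $n$ factors. The set $F$ of effects of interest consists of the vertices and edges of $G$, and $Q=|F|$. Interactions of three or more factors are assumed to be zero.

For equally attractive options, the information matrix of all effects of order one or two has, up to a constant factor, the entries
$$M_{ST}=\frac1N\sum_{p=1}^N\operatorname{cov}_{P_p}(\chi_S,\chi_T).\tag{2.1}$$
Here $\operatorname{cov}_P$ is the covariance under the uniform distribution on $P$ (Street and Burgess, 2007; Manna, 2015, Section 2). Partition $M$ according to $F$ and the nuisance interactions. The information matrix for $F$ is then
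$$C=M_{11}-M_{12}M_{22}^-M_{21}.$$
The design is *connected* if $C$ is nonsingular. This requires $N(m-1)\ge Q$.

Put $\mu_m=1$ for even $m$ and $\mu_m=1-m^{-2}$ for odd $m$. We have $\operatorname{var}_P(\chi_S)\le\mu_m$, with equality exactly when $|\sum_{x\in P}\chi_S(x)|\le1$. In that case $S$ is *balanced* in $P$. Hence $\operatorname{trace}C\le Q\mu_m$, as in Manna (2015, Lemma 2.3).

By Kiefer (1975), a design with $C=\mu_mI$ is universally optimal among all designs with the same $N,n,m$. We call such a design *optimal*. It can exist only if some choice set of size $m$ balances every effect in $F$. We then say that $m$ is *admissible* for $G$.

The next lemma is the colouring device used for blocks by Godolphin (2019).

**Lemma 2.1.** *If $G$ has a proper colouring with $2^q-1$ colours, then every $m\le2^n$ with $m\equiv0,\pm1\pmod{2^q}$ is admissible. In particular, if $G$ is 3-colourable, every $m\le 2^n$ with $m\not\equiv2\pmod4$ is admissible.*

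*Proof.* Take the colours $c_v$ to be nonzero vectors of $\mathbb F_2^q$. The options $(\langle c_v,t\rangle)_v$, $t\in\mathbb F_2^q$, form a subgroup whose order divides $2^q$. For $S\in F$, the character $\chi_S$ is nontrivial on this subgroup, so it sums to zero on each coset. Take a union of cosets, and add or remove one option if $m$ is odd. ∎

A *labelling* gives each factor $v$ a vector $\ell_v\in\mathbb F_2^k$. Write $\ell(S)=\sum_{v\in S}\ell_v$. A labelling and a choice set $P_0$ generate the *regular design* with the $N=2^k$ choice sets
$$(\langle\ell_v,t\rangle)_v+P_0,\qquad t\in\mathbb F_2^k.$$
Thus the labels select columns of the Sylvester matrix, and the options of $P_0$ are the generators. The Sylvester-based designs of Manna (2015, Section 4), including the doubled ones for $m=3$, have this form.

An effect $S$ is *clear* if $\ell(S)\ne\ell(T)$ for every $T\ne S$ with $|T|\le2$. A labelling is *clear for $G$* if every effect in $F$ is clear. Let $\kappa(G)$ be the least $2^k$ for which such a labelling exists. Equivalently, $\kappa(G)$ is the least run size of a regular fraction in which the main effects and the specified interactions are clear.

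**Lemma 2.2.**

*(a) If $m$ is admissible for $G$, there is a regular optimal design with $\kappa(G)$ choice sets.*

*(b) Every connected regular design has $N\ge2^{-m}\kappa(G)$.*

*Proof.* (a) For a regular design, (2.1) gives $M_{ST}=\operatorname{cov}_{P_0}(\chi_S,\chi_T)$ if $\ell(S)=\ell(T)$, and $M_{ST}=0$ otherwise. Take a clear labelling and let $P_0$ balance $F$. Then $M_{11}=\mu_mI$ and $M_{12}=0$.

(b) Extend $\ell_v$ by the $m$ levels of factor $v$ in $P_0$. Suppose $S\in F$ has the same extended label as some $T\ne S$ with $|T|\le2$. Then $\chi_S=\chi_T$ on every option of the design. So $M$ has a null vector with a nonzero entry at $S$, and $C$ is singular. The extended labelling of a connected design is therefore clear, and $2^{k+m}\ge\kappa(G)$. ∎

We use the following standard fact (Bose and Ray-Chaudhuri, 1960). In a finite field of characteristic two, distinct pairs of points $(t,t^3)$ have distinct nonzero sums. Indeed, for $t\ne t'$, the sums $t+t'$ and $t^3+t'^3$ determine $tt'$.

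**Lemma 2.3.** *Let $c$ be a proper colouring of $G$ with $q$ colours. Suppose labels $\ell_v\in\mathbb F_2^k$ satisfy the following conditions.*

- *(A) $\ell_u\ne\ell_a$ whenever $a\ne u$ and $c(a)=c(u)$.*
- *(B) $\ell_u+\ell_v\ne\ell_a+\ell_b$ whenever $uv$ is an edge, $a\ne u$, $b\ne v$, $c(a)=c(u)$ and $c(b)=c(v)$.*

*Then $\kappa(G)\le8q^22^k$.*

*Proof.* Identify the colours with distinct elements of a binary field of order less than $2q$. Prefix $\ell_v$ with $(1,c(v),c(v)^3)$, where the first entry is a single bit.

Suppose $S\in F$ and $T\neq S$, with $|T|\le2$, have equal prefix sums. By the fact above, each colour occurs an even number of times in $S$ and $T$ together. So if $S=\{u\}$, then $T=\{a\}$ with $c(a)=c(u)$, and (A) separates them. If $S=\{u,v\}$, then $T=\{a,b\}$ with $c(a)=c(u)$ and $c(b)=c(v)$. Now (A) applies if $a=u$ or $b=v$, and (B) applies otherwise. ∎

Taking $q=n$ and $k=0$ gives the resolution V bound
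$$\kappa(G)\le8n^2\quad\text{for every }G.\tag{2.2}$$

## 3. Optimal designs for specified interactions forming a forest

The model with one distinguished factor corresponds to a star. Label its centre $(1,0,0)$ and its leaves $(0,1,\beta)$ with distinct vectors $\beta$. This shows that $\kappa(G)\le8n$. We show that linear growth does not extend to all forests, and we find the exponent that does.

Call pairs $(\alpha_i,\beta_i)$ of vectors in $\mathbb F_2^k$ a *matched system* if
$$\alpha_i+\beta_i=\alpha_j+\beta_l\quad\text{only for } i=j=l.$$
Equivalently, the triples $(\alpha_i,\beta_i,\alpha_i+\beta_i)$ form a tri-coloured sum-free set. We use two bounds from Kleinberg (2016). The second rests on a construction of Fu and Kleinberg (2014).

- Every matched system in $\mathbb F_2^k$ has at most $6\binom{k}{\lfloor k/3\rfloor}$ pairs.
- For all large $k$, there is one with more than $\binom{k}{\lfloor k/3\rfloor}2^{-\sqrt{16k/3}}$ pairs.

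With $\rho=1/(\log_23-2/3)$, the largest size is therefore at most $6\cdot2^{k/\rho}$ and at least $2^{k/\rho-o(k)}$.

**Theorem 3.1.**

*(a) Every forest $G$ on $n$ vertices has $\kappa(G)\le n^{\rho+o(1)}$, uniformly in $G$. Hence, for $m\le2^n$ with $m\not\equiv2\pmod4$, it has a regular optimal design with at most $n^{\rho+o(1)}$ choice sets.*

*(b) If a graph $G$ has $r$ disjoint edges, then $\kappa(G)\ge(r/6)^\rho$. Hence every connected regular design for $G$ has $N\ge2^{-m}(r/6)^\rho$.*

*Proof.* Under a clear labelling, the labels of $r$ disjoint edges form a matched system. With Lemma 2.2, this proves (b).

For (a), put $h=\lceil\sqrt{\log_2n}\,\rceil$ and $s=\lceil n^{1/h}\rceil$.

*Claim.* From a forest with at most $s^{j+1}$ vertices one can remove at most $s$ vertices and divide the rest into at most $2s$ pieces, each with at most $s^j$ vertices and with no edges between pieces.

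Root each tree. Repeatedly mark a lowest vertex whose remaining subtree has more than $s^j$ vertices, and cut that subtree off. Fewer than $s$ vertices are marked. Removing them leaves components of size at most $s^j$. Start with these components as pieces, and merge two pieces whenever their total size is at most $s^j$. At the end any two pieces together have more than $s^j$ vertices, so there are at most $2s$ pieces. This proves the claim.

Apply the claim recursively. A piece at depth $h-1$ has at most $s$ vertices, and we remove them all. Each vertex is removed from one piece, which has an address $(i_1,\dots,i_j)\in\{1,\dots,2s\}^j$ with $0\le j<h$. Number the vertices removed from each piece by $1,2,\dots$, up to at most $s$. For adjacent vertices, one address is an initial segment of the other.

Fix a bipartition of the forest. Colour each vertex by its side, its address length and its number. This is a proper colouring with at most $2hs$ colours. Colour and address together determine the vertex.

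Take a matched system of $2s$ pairs in a space of size $(2s)^{\rho+o(1)}$. Give a vertex with address $(i_1,\dots,i_j)$ the label
$$(\alpha_{i_1},\dots,\alpha_{i_j},0,\dots,0)\qquad\text{or}\qquad(\beta_{i_1},\dots,\beta_{i_j},0,\dots,0),$$
according to its side, using $h$ blocks in all. The $\alpha_i$ are distinct, and so are the $\beta_i$. Thus (A) holds.

For (B), suppose $\ell_u+\ell_v=\ell_a+\ell_b$, where $uv$ is an edge and $a,b$ have the colours of $u,v$. At a position reached by both addresses, $u$ and $v$ have the same index. The matched property forces $a$ and $b$ to have that index too. At a position reached only by the longer address, the block determines the index directly. Hence $a=u$ and $b=v$, so (B) holds.

Lemma 2.3 now gives
$$\kappa(G)\le8(2hs)^2(2s)^{(\rho+o(1))h}=n^{\rho+o(1)}.$$
Lemmas 2.1 and 2.2 give the design. ∎

**Example 3.1.** Let twelve factors form six specified pairs $u_iv_i$. Write vectors of $\mathbb F_2^4$ as the integers $0,\dots,15$ through their binary digits. The classical hyperoval in the plane of order four gives the matched system
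$$(\alpha_i,\beta_i)=(0,0),\ (1,6),\ (8,5),\ (12,14),\ (10,9),\ (15,4).$$
The labels $(1,0,\alpha_i)$ for $u_i$ and $(0,1,\beta_i)$ for $v_i$ are clear. Let $P_0$ consist of the four options that are constant on the $u_i$ and constant on the $v_i$.

The resulting design contains each of 16 choice sets four times. One copy of each therefore gives an optimal design with $N=16$ and $m=4$. Estimating all 78 effects of order one or two would need at least 26 choice sets of this size.

## 4. Optimal designs for specified interactions of bounded degree

We begin with the lower bound, which already holds for interactions between two groups of factors. The proof counts labellings against a random graph. Bollobás and Pikhurko (2005) use random graphs in a similar way for the problem in which only the specified pairs must be distinguished from one another.

**Theorem 4.1.** *Let $n$ be even and $\Delta\ge1$. Let $G$ be the union of $\Delta$ independent, uniformly random perfect matchings between two groups of $n/2$ factors. With probability at least $1-11^{-n}$,*
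$$\kappa(G)>\tfrac1{11}\,n^{2-4/(\Delta+2)}.$$

*Proof.* Let $N=2^k$ be the largest power of two not exceeding the right side. If there is none, there is nothing to prove. A clear labelling in a smaller space can be padded with zeros, so it suffices to consider the $N^n$ labellings in $\mathbb F_2^k$.

Fix such a labelling and put $r=n/2$. Its clear pairs have distinct label sums, so there are at most $N$ of them. The number of perfect matchings between the groups that use only clear pairs is at most the product of the degrees on one side. This is at most $(N/r)^r$.

A random perfect matching therefore consists of clear pairs with probability at most $(N/r)^r/r!\le(4eN/n^2)^r$. The probability that some labelling is clear for $G$ is at most
$$\left[N^2(4eN/n^2)^\Delta\right]^r\le\left[11^{-2}(4e/11)^\Delta\right]^r\le11^{-n}.\qquad∎$$

Our main result is that this bound has the right constant, and that the saving is available for every graph.

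**Theorem 4.2.** *For every $\varepsilon>0$ there is a $\Delta_0$ with the following property. For each $\Delta\ge\Delta_0$ there is a constant $A=A(\Delta,\varepsilon)$ such that every graph $G$ with $n$ vertices and maximum degree at most $\Delta$ satisfies*
$$\kappa(G)\le A\,n^{2-(4-\varepsilon)/\Delta}.$$
*Hence, for every admissible $m$, there is a regular optimal design with at most this many choice sets.*

With independent uniform labels, an edge collides with about $n^2/2^k$ other pairs. We instead choose labels for which the sums of unrelated pairs are slightly nonuniform, while the sums along edges avoid the popular values. Repeating this independently in many blocks of coordinates turns a small advantage into a power of $n$.

The following lemma provides one block. In it, a label $(y,w)$ is chosen in response to $r$ given labels, and each of the $r$ resulting sums gains almost a $1/r$ share of the block length. The proof is a random coding argument of the soft covering type (Wyner, 1975).

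**Lemma 4.1.** *Let $0<\varepsilon<1$. For all large $r$ there are binary vector spaces $Y$ and $W$, a set $X\subset Y$, and jointly distributed random elements $x_1,\dots,x_r\in X$, $y\in Y$ and $w\in W$ with the following properties, where $K=\ln(|Y||W|)$.*

*(i) The $x_i$ are independent and uniform on $X$. The element $y$ is uniform on $Y$. Each value of $w$ has probability at most $e^{-0.9K}$.*

*(ii) The ratio $K/r$ tends to a positive constant as $r\to\infty$.*

*(iii) Let $p$ be the probability function of $(x'+y,w)$, where $x'$ is uniform on $X$ and independent of $(y,w)$. Then for every $i$,*
$$\mathbb E\ln p(x_i+y,w)\le-K\Big(1+\frac{1-\varepsilon}{r}\Big).$$

*Proof.* Put $\delta=\varepsilon/2$.

*Step 1: a degree distribution.* For an integer $\lambda$, let $\pi_j=e^{-\lambda}\lambda^j/j!$. Put
$$\zeta=\sum_{j=1}^{2\lambda+1}\pi_j,\qquad \nu_j=\frac{\pi_{j+1}}{\zeta}\quad(0\le j\le2\lambda),$$
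$$g=\sum_j\nu_j\ln\frac{\lambda}{j+1},\qquad I=\sum_j\nu_j\ln\frac{\nu_j}{\pi_j}=g+\ln\frac1\zeta.$$
The probability of $\{j<\lambda\}$ under $\nu$ exceeds that under $\pi$ by at least $\pi_\lambda-\pi_0$, which has order $\lambda^{-1/2}$. Pinsker's inequality gives $I=\Omega(1/\lambda)$. On the other hand, $\ln(1/\zeta)$ is exponentially small in $\lambda$. We may therefore fix $\lambda$ so that
$$g\ge(1-\delta)I>0.\tag{4.1}$$

From now on, implied constants depend only on $\lambda$ and $\delta$. Choose integers $r_j$ with sum $r$ and $|r_j-r\nu_j|\le1$. By Stirling's formula,
$$\tau:=\frac{r!}{\prod_jr_j!}\prod_j\pi_j^{r_j}=e^{-Ir+O(\ln r)}.$$

*Step 2: a random set.* Let $L$ be a power of two with $r^6\le L<2r^6$. Put
$$Y=\mathbb F_L^2,\qquad X=\{(t,t^3):t\in\mathbb F_L\}.$$
Let $W_0$ be the smallest binary space with $|W_0|\ge e^{(1+\delta)Ir}$. Identify $X$ with $X\times\{0\}\subset Y\times W_0$.

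Form $B\subset Y\times W_0$ by including each point independently with probability $\sigma=\lambda/L$. Put $b_0=\mathbb E|B|=\sigma|Y||W_0|$.

For $z\in Y\times W_0$, define a graph $H_z$ on $X$ by joining distinct $x,x'$ when $z+x+x'\in B$. Distinct pairs have distinct nonzero sums. So $H_z$ is a binomial random graph with edge probability $\sigma$, independent of the event $z\in B$. It depends only on the part of $B$ with the same $W_0$-coordinate as $z$.

Call $H_z$ *typical* if, for each $j\le2\lambda$, its number of vertices of degree $j$ lies between $L\pi_j(1-r^{-2})$ and $L\pi_j(1+r^{-2})$. This number has mean $L\pi_j+O(1)$. It has variance $O(L)$, for instance by the Efron–Stein inequality. By Chebyshev's inequality, $H_z$ is typical with probability $1-O(r^{-2})$.

Let $\mathcal T$ be the set of ordered $r$-tuples of distinct elements of $X$, so that $|\mathcal T|=(1+O(1/r))L^r$. Say that $\mathbf x\in\mathcal T$ *fits* $z$ if

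- $z\in B$ and $H_z$ is typical, and
- for each $j$, exactly $r_j$ entries of $\mathbf x$ have degree $j$ in $H_z$.

If $z\in B$ and $H_z$ is typical, direct counting shows that
$$\#\{\mathbf x:\mathbf x\text{ fits }z\}=(1+O(1/r))\,\tau|\mathcal T|.\tag{4.2}$$
The law of $H_z$ is invariant under permutations of $X$. Hence every tuple fits a given point with the same probability, which by (4.2) is $(1+O(1/r))\tau\sigma$.

Let $D(\mathbf x)$ be the number of points that $\mathbf x$ fits. Its mean is $(1+O(1/r))\tau b_0$, and $\tau b_0\ge e^{\delta Ir-O(\ln r)}$. Grouping points by their $W_0$-coordinate writes $D(\mathbf x)$ as a sum of independent terms in $[0,|Y|]$. So its variance is at most $|Y|\,\mathbb ED(\mathbf x)$. Since $|Y|=O(r^{12})$, it follows that
$$\mathbb E|D(\mathbf x)-\tau b_0|=O(\tau b_0/r).$$

By Markov's inequality we can now fix a set $B$ for which

- $|B|=(1+O(1/r))b_0$;
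- only $O(b_0/r)$ points $z\in B$ have an atypical $H_z$;
- $\sum_{\mathbf x\in\mathcal T}|D(\mathbf x)-\tau b_0|=O(\tau b_0|\mathcal T|/r)$.

*Step 3: the joint distribution.* Choose a fitting pair $(\mathbf x,z)$ uniformly. By (4.2) and the choice of $B$, its marginals are within total variation distance $O(1/r)$ of the uniform distributions on $X^r$ and on $B$.

Apply a maximal coupling to each marginal. This changes the pair with probability $O(1/r)$ and makes both marginals exactly uniform. Then permute the entries of $\mathbf x$ at random.

Let $p_0$ be the probability function of the sum of independent uniform elements of $X$ and $B$. For $x\in X$ and $z\in B$, counting the representations of $x+z$ gives
$$p_0(x+z)=\frac{1+\deg_{H_z}x}{L|B|}=\frac{1+O(1/r)}{|Y||W_0|}\cdot\frac{1+\deg_{H_z}x}{\lambda}.$$
For a fitting pair, the average over $i$ of $\ln\big((1+\deg_{H_z}x_i)/\lambda\big)$ is $-g+O(1/r)$. For any other pair it is at most $\ln L$. So for every $i$,
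$$\mathbb E\ln p_0(x_i+z)\le-\ln(|Y||W_0|)-g+o(1).\tag{4.3}$$

Finally, write $z=(y_0,w_0)$ and take an independent uniform $s\in Y$. Put
$$W=W_0\times Y,\qquad y=y_0+s,\qquad w=(w_0,s).$$
Then $K=(1+\delta)Ir+O(\ln r)$, which gives (ii). The element $y$ is uniform, and each value of $w$ has probability at most $1/|B|=e^{-K+O(\ln r)}$. This gives (i).

We also have $p(x_i+y,w)=p_0(x_i+z)/|Y|$. By (4.3), $\mathbb E\ln p(x_i+y,w)\le-K-g+o(1)$. Since $(1-\delta)/(1+\delta)>1-\varepsilon$, inequality (4.1) gives (iii) for large $r$. ∎

We use the local lemma of Erdős and Lovász (1975) in the following form (see Molloy and Reed, 2002). Let finitely many bad events be determined by independent random variables. Suppose that for each bad event, the probabilities of the bad events sharing a variable with it, itself included, sum to at most $1/8$. Then with positive probability no bad event occurs.

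*Proof of Theorem 4.2.* We may assume $\varepsilon<1/15$ and prove the bound with $4-15\varepsilon$ in place of $4-\varepsilon$. Let $\Delta$ be large, and put
$$r=\lfloor\Delta^{1/3}\rfloor,\qquad h=\lceil(1+\varepsilon)\Delta/r\rceil,\qquad\gamma=(2-7\varepsilon)/\Delta.$$
Apply Lemma 4.1 with this $r$, so that $K$ has order $\Delta^{1/3}$. Give $W$ the structure of a finite field. By (i), $|W|\ge e^{0.9K}$.

Greedily colour $G$ with $q=\Delta^3+1$ colours so that distinct vertices at distance at most three have different colours. Call this colouring $c$.

*The labels.* A *pattern* is a pair of maps
$$\phi:\{1,\dots,q\}\to\{1,\dots,h\},\qquad\theta:\{1,\dots,q\}\to W\setminus\{0\}.$$
Under this pattern, $v$ is a *leader* if $\phi(c(v))=1$, and a *follower* otherwise. A *round* with this pattern gives every vertex a symbol in $Y\times W$ as follows.

1. Each leader $u$ independently draws a uniform $x_u\in X$. Its symbol is $(x_u,0)$.
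2. Each follower $v$ lists the values $x_u$ of its leader neighbours in a fixed order. It cuts the list to length $r$, or pads it to that length with fresh uniform elements of $X$.
3. The follower draws $(y_v,w_v)$ from the conditional law of $(y,w)$ given that $(x_1,\dots,x_r)$ equals its list. Its symbol is $(y_v,\theta(c(v))\,w_v)$.

Every list is uniform on $X^r$. Thus $(y_v,w_v)$ always has the law of $(y,w)$.

Perform $t$ independent rounds for every pattern, and let $R$ be the total number of rounds. The number of patterns depends only on $\Delta$ and $\varepsilon$. Let $\ell_v$ be the concatenation of the $R$ symbols of $v$. The label space has size $e^{KR}$.

The label $\ell_v$ depends only on the random choices made at $v$ and its neighbours. Consider a quadruple $(u,v,a,b)$ as in (B). By the choice of $c$, both $a$ and $b$ are at distance at least three from both $u$ and $v$. Call the quadruple *far* if $a$ and $b$ are also at distance at least three, and *near* otherwise. For a far quadruple, the symbols of $a$, of $b$ and of the pair $u,v$ depend on three disjoint sets of random choices.

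*The three kinds of round.* Fix an edge $uv$. Call a round

- *served* if one end is a leader and the other is a follower with at most $r$ leader neighbours;
- *neutral* if both ends are followers;
- *wasted* otherwise.

Let $f_s,f_n,f_w$ be the proportions of the three kinds. For a uniformly chosen $\phi$, the vertices $u$, $v$ and their neighbours are leaders independently with probability $1/h$, since their colours differ.

We have $\Delta/h\le r/(1+\varepsilon)$. By Chernoff's bound, the probability that a given end has $r$ or more leaders among its other neighbours is $e^{-\Omega(r)}$. Hence, as $\Delta\to\infty$ and uniformly in $G$ and $uv$,
$$f_s=\frac{(2+o(1))\,r}{(1+\varepsilon)\Delta},\qquad f_w\le h^{-2}+e^{-\Omega(r)}=o(1/\Delta),\qquad f_n=1-o(1).\tag{4.4}$$

In a served round with leader $u$ and follower $v$, define the *score* to be $\ln p(x_u+y_v,w_v)$. Define it symmetrically when the roles are reversed. Let $Z_{uv}$ be the event that the sum of the scores exceeds
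$$-f_sRK\Big(1+\frac{1-2\varepsilon}{r}\Big).$$
The scores are independent, and their variances are bounded in terms of $\Delta$ and $\varepsilon$. Their means obey Lemma 4.1(iii). By Chebyshev's inequality,
$$\Pr(Z_{uv})=O_{\Delta,\varepsilon}(1/t).\tag{4.5}$$

*Claim 1.* For a far quadruple,
$$\Pr(\ell_u+\ell_v=\ell_a+\ell_b\text{ and }Z_{uv}\text{ fails})\le e^{-(1+\gamma)KR}.$$

Consider first the served rounds, and condition on the choices that determine the symbols of $u$ and $v$. Suppose, say, that $u$ is the leader in such a round. Then $a$ is a leader, and $b$ is a follower with the same multiplier as $v$. The two symbol sums agree exactly when
$$(x_a+y_b,w_b)=(x_u+y_v,w_v).$$
This has conditional probability $p(x_u+y_v,w_v)$. So the probability that $Z_{uv}$ fails and the sums agree in all served rounds is at most
$$\exp\Big\{-f_sRK\Big(1+\frac{1-2\varepsilon}r\Big)\Big\}.\tag{4.6}$$

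In a neutral round the sums agree exactly when
$$y_u+y_v+y_a+y_b=0\quad\text{and}\quad\theta(c(u))(w_u+w_a)=\theta(c(v))(w_v+w_b).$$
Fix $\phi$ and average over $\theta$. The joint law of the $y$'s and $w$'s does not depend on $\theta$. Unless $w_u=w_a$ and $w_v=w_b$, the second equation holds for at most a fraction $1/(|W|-1)$ of the maps $\theta$. The average probability of agreement is therefore at most
$$\Pr(w_u=w_a,\ w_v=w_b)+\frac{\Pr(y_u+y_v+y_a+y_b=0)}{|W|-1}.\tag{4.7}$$
For a far quadruple and large $\Delta$, Lemma 4.1(i) bounds this by
$$e^{-1.8K}+\frac1{|Y|(|W|-1)}\le e^{-K}(1+3e^{-0.8K})\le e^{-K(1-\Delta^{-2})}.$$

Every $\theta$ is used equally often with each $\phi$. By the inequality of arithmetic and geometric means, the sums agree in all neutral rounds with probability at most $\exp\{-f_nRK(1-\Delta^{-2})\}$.

Multiply this by (4.6), and bound the contribution of the wasted rounds by 1. The claim follows because, by (4.4) and for large $\Delta$,
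$$f_s\Big(1+\frac{1-2\varepsilon}r\Big)+f_n(1-\Delta^{-2})\ \ge\ 1-f_w-\Delta^{-2}+\frac{(1-2\varepsilon)f_s}{r}\ \ge\ 1+\gamma.$$

*Claim 2.* For a near quadruple, $\Pr(\ell_u+\ell_v=\ell_a+\ell_b)\le e^{-0.7KR}$. For a pair as in (A), $\Pr(\ell_u=\ell_a)\le e^{-0.7KR}$.

Bound (4.7) also holds for a near quadruple, and $w_u$ and $w_a$ are still independent. So (4.7) is at most $e^{-0.9K}+1/(|W|-1)\le e^{-0.8K}$. The neutral rounds alone then give the bound $e^{-0.8Kf_nR}$.

For a pair as in (A), both vertices are followers in a proportion $1-1/h$ of the rounds. In each such round their symbols agree with probability at most $e^{-0.9K}$. Both assertions follow for large $\Delta$.

*Application of the local lemma.* Now fix $\Delta$. The bad events are the events $Z_{uv}$ and the events in Claims 1 and 2. With constants depending on $\Delta$, a given vertex is named in

- $O(n^2)$ events of Claim 1,
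- $O(n)$ events of Claim 2, and
- $O(1)$ events $Z_{uv}$.

These counts hold because $G$ has $O(n)$ edges and $O(n)$ pairs at distance at most two, and each vertex lies in $O(1)$ of them.

Two bad events share a random choice only if they name vertices at distance at most two. So each sum in the local lemma is at most
$$A_1\big(n^2e^{-(1+\gamma)KR}+ne^{-0.7KR}+1/t\big),\qquad A_1=A_1(\Delta,\varepsilon).$$

Take the least $t$ with $e^{(1+\gamma)KR}\ge16A_1n^2$. The first term then contributes at most $1/16$. The other two tend to zero as $n\to\infty$, since $1.4>1+\gamma$. Thus, for large $n$, some outcome avoids all bad events, and its labels satisfy (A) and (B).

By Lemma 2.3 and the minimality of $t$,
$$\kappa(G)\le8q^2e^{KR}=O_{\Delta,\varepsilon}\big(n^{2/(1+\gamma)}\big).$$
For large $\Delta$,
$$\frac{2}{1+\gamma}\le2-2\gamma+2\gamma^2\le2-\frac{4-15\varepsilon}{\Delta}.$$
The remaining bounded values of $n$ are covered by (2.2). Lemma 2.2(a) gives the design. ∎

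**Corollary 4.1.** *Fix $m\ge3$ with $m\not\equiv2\pmod4$. Consider the graphs on $n$ factors with maximum degree at most $\Delta$ for which $m$ is admissible. Let $N(n,\Delta)$ be the least number such that each of them has a regular optimal design with at most $N(n,\Delta)$ choice sets.*

*(a) $N(n,1)=n^{\rho+o(1)}$.*

*(b) For every fixed $\Delta$, $N(n,\Delta)=O_\Delta(n^{2-c_0/\Delta})$, where $c_0>0$ is an absolute constant.*

*(c) The upper and lower limits of $\log N(n,\Delta)/\log n$ as $n\to\infty$ are both $2-(4+o(1))/\Delta$, where $o(1)\to0$ as $\Delta\to\infty$.*

*(d) If $\Delta\ge4\log_2n$, then $N(n,\Delta)=\Theta(n^2)$.*

*Proof.* Part (a) follows from Theorem 3.1. For (b), apply Theorem 4.2 with $\varepsilon=1$ and degree bound $\max(\Delta,\Delta_0)$. The upper bounds in (c) and (d) are Theorem 4.2 and (2.2).

The graphs of Theorem 4.1 are bipartite, so $m$ is admissible for them by Lemma 2.1. Add an isolated factor if $n$ is odd. Lemma 2.2(b) then gives the lower bounds in (c) and (d). For (d), note that $n^{-4/(\Delta+2)}\ge1/2$. ∎

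## 5. Discussion

Table 5.1 collects the results. In its first three rows only $O(n)$ effects are estimated, yet the number of choice sets ranges from linear to almost quadratic. When the unspecified interactions stay in the model, the cost of a regular design depends strongly on how the specified ones are arranged.

**Table 5.1.** Choice sets needed by regular optimal designs in the worst case, for fixed admissible $m\ge3$ with $m\not\equiv2\pmod4$.

| Specified interactions | Number of choice sets |
|---|---|
| One factor with all the others | $\Theta(n)$ |
| Disjoint pairs, or forests | $n^{1.0889\ldots+o(1)}$ |
| At most $\Delta$ per factor, $\Delta$ fixed and large | $n^{2-(4+o(1))/\Delta}$ |
| At most $\lceil4\log_2n\rceil$ per factor | $\Theta(n^2)$ |

The bounds on $\kappa(G)$ apply equally to ordinary two-level fractions. They give the same worst-case exponents for the run size of a regular fraction with a prescribed set of clear two-factor interactions.

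The results have two limitations. First, the constants in Theorem 4.2 are very large, so it settles a rate of growth and does not supply designs of practical size. Second, the lower bounds use regularity. For arbitrary designs we have only $N\ge Q/(m-1)$, and we do not claim that the exponents in Table 5.1 persist. In particular, we do not know whether nonregular optimal designs can do substantially better for the random graphs of Theorem 4.1.
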